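# One-Bit Estimation of a Gaussian Mean in a Cube: Pairwise Comparisons Are Asymptotically the Best Nonadaptive Hyperplane Quantizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a $d$-dimensional mean lying in a cube of side $\Delta$. Each of $N$ sensors observes it in white Gaussian noise of standard deviation $\sigma\le\Delta$, and reports on which side of a preassigned hyperplane the observation falls. Thresholding one coordinate per sensor yields, at high signal-to-noise ratio, a total Cramér–Rao lower bound (CRLB) of $0.55\,d^2\Delta\sigma/N$. We show that as $d$ and $\Delta/\sigma$ grow, the best hyperplanes improve on this by exactly $\sqrt2$, both on average over the cube and in the worst case. The gain is achieved by comparing two noisy coordinates with each other, and any design that achieves it must consist mostly of hyperplanes close to such comparisons. The relative excess of the optimum over its limit has exact order $\sigma/\Delta+\ln d/\sqrt d$. For the average CRLB and $\sigma\le\Delta/\sqrt d$, the excess is $(1/\pi+o(1))\ln d/\sqrt d$ and is attained with a Cauchy dither.**

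***Index Terms*—Cube slicing, one-bit quantization, optimal design, parameter estimation, wireless sensor networks.**

## I. Introduction

A sensor that may send a single bit typically compares its reading with a threshold. The bit is informative only when the threshold is close to the unknown parameter, so without feedback the thresholds must be spread over the whole parameter range [3]. Ribeiro and Giannakis [1] determined the cost of doing so. For a scalar parameter weighted uniformly over an interval of length $\Delta$, no placement of thresholds brings the average CRLB below about $0.55\,\Delta\sigma/N$ [1, eq. (26)]. Kipnis and Duchi [4] later studied the minimax and Bayes threshold densities for the same scalar problem.

When the parameter is a vector, a threshold becomes a hyperplane, whose direction can also be chosen. Assigning $N/d$ sensors to each coordinate gives a total CRLB of $0.55\,d^2\Delta\sigma/N$. Since neither the noise nor the constraint couples the coordinates, one may expect this to be optimal. We ask whether it is, and what replaces the constant $0.55$ if it is not.

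The closest earlier works leave this question open. Vector parameters are treated in [2] through threshold tests along the eigenvectors of the noise covariance. Fang and Li [5] optimize the directions, but with the thresholds at their best, parameter-dependent, positions, so that the parameter range plays no role. One-bit compressed sensing uses random directions with uniform dither, and its guarantees hold up to unspecified constants [6], [7]. Quantizers made of many intervals can avoid the factor $\Delta/\sigma$ altogether [8], [9]. Our concern, as in [1], is with sensors that have a single comparator.

We start by bounding what coordinate thresholds and isotropic directions can achieve (Section III). We then use Ball's cube slicing theorem [10] to show that *no nonadaptive choice of hyperplanes gains more than $\sqrt2$*, and we refine this into a bound with sharp correction terms (Section IV). Next, we establish that for large $d$ and $\Delta/\sigma$, *comparing one noisy coordinate with another achieves the gain at every point of the cube* (Section V-A). Finally, for the average CRLB and $\sigma\le\Delta/\sqrt d$, we obtain *the exact second-order constant* and a dither that attains it (Section V-B). Section VI concludes the paper.

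## II. Problem Statement

Let $d\ge2$ and $\theta\in Q:=[-\Delta/2,\Delta/2]^d$. Sensor $n$ observes $x(n)=\theta+w(n)$, with independent $w(n)\sim\mathcal N(0,\sigma^2I)$, and transmits

$$b(n)=\mathbf 1\{a_n^Tx(n)>\tau_n\},\qquad \|a_n\|=1. \tag{1}$$

The hyperplanes $(a_n,\tau_n)$ are fixed beforehand and known to the fusion center. A *design* $\rho$ is a probability measure that gives their frequencies.

Let $p$ and $F$ be the density and the complementary distribution function of $\mathcal N(0,\sigma^2)$, and put $\eta:=p^2/[F(1-F)]$. Then $\int\eta=\mathcal I/\sigma$ with $\mathcal I\approx1.81$ [1, eq. (24)], so $g:=\sigma\eta/\mathcal I$ is a density. If $U$ has density $g$, then $U/\sigma$ has a fixed, even, positive density with finite variance. The Fisher information matrix of the $N$ bits is $(N\mathcal I/\sigma)J$, where

$$J(\theta,\rho):=\int g(a^T\theta-\tau)\,aa^T\,d\rho(a,\tau). \tag{2}$$

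As in [1], our figure of merit is the CRLB, which is the asymptotic variance of the maximum-likelihood estimator (MLE) as $N\to\infty$. We measure the total CRLB, $\sigma\,\mathrm{tr}J^{-1}/(N\mathcal I)$, in units of

$$B_0:=\frac{d^2\Delta\sigma}{\sqrt2\,\mathcal I N}\approx0.39\,\frac{d^2\Delta\sigma}{N}.$$

From now on we rescale so that $\Delta=1$, and assume $\sigma\le1$. The normalized CRLB and its average are

$$R(\theta,\rho):=\frac{\sqrt2}{d^2}\,\mathrm{tr}J^{-1}(\theta,\rho),\qquad \bar R(\rho):=\int_QR(\theta,\rho)\,d\theta, \tag{3}$$

with $R=\infty$ if $J$ is singular. Our goal is to minimize $\bar R$ and $\max_{\theta\in Q}R$ over all designs. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

We need one result from convex geometry. Let $V(a,t)$ be the volume of the section $Q\cap\{a^T\theta=t\}$. This is also the density of $a^T\theta$ when $\theta$ is uniform on $Q$, and it is even and nonincreasing in $|t|$. Let $e_i$ be the coordinate vectors and $\mathcal C:=\{(\pm e_i\pm e_j)/\sqrt2:\ i\ne j\}$. There is an absolute $\kappa>0$ such that, for every $d\ge2$ and every unit vector $a$,

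$$V(a,t)\le V(a,0)\le\sqrt2-\kappa\,\mathrm{dist}(a,\mathcal C). \tag{4}$$

The bound $\sqrt2$ is due to Ball [10]. The stability term is due to Chasapis, Nayar and Tkocz [11, Th. 2]; see also [12].

## III. Coordinate Thresholds and Isotropic Hyperplanes

We first examine the two customary families of designs.

*Proposition 1:*

a) Every design has $\bar R\ge1$.

b) If $\rho$ uses only coordinate directions, then $\bar R\ge\sqrt2$.

c) If $d\ge3$ and $a$ is uniform on the sphere and independent of $\tau$, then $\max_\theta R\ge\sqrt\pi$, whatever the law of $\tau$.

*Proof:* We have $R\ge\sqrt2/\mathrm{tr}J$ and

$$\int_Q\mathrm{tr}J\,d\theta=\iint g(t-\tau)V(a,t)\,dt\,d\rho.$$

Parts a) and b) follow from Jensen's inequality, since $V\le\sqrt2$ always and $V\le1$ for coordinate directions. For c), let $\theta$ be a vertex. The density of $a^T\theta$ is at most $2\Gamma(d/2)/[\sqrt{\pi d}\,\Gamma((d-1)/2)]\le\sqrt{2/\pi}$, and hence so is $\mathrm{tr}J$. □

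Part b) is the vector form of [1, eq. (26)], and is tight as $\sigma\to0$. Part a) leaves room for a gain of $\sqrt2$, but gives no reason to believe that the gain can be realized. That would require $J$ to be close to the same multiple of the identity over most of the cube, whereas each bit is informative only near one hyperplane.

## IV. A Lower Bound for Arbitrary Hyperplanes

To sharpen Proposition 1-a), we weight the directions. For any bounded positive definite matrix field $A(\theta)$, the Cauchy–Schwarz inequality gives

$$\Big(\int_Q\mathrm{tr}A^{1/2}\Big)^2\le\int_Q\mathrm{tr}J^{-1}\cdot\int_Q\mathrm{tr}(AJ). \tag{5}$$

This is the usual duality of optimal design [13]; the work lies in choosing $A$. Write

$$\delta(a,\tau):=\min\{1,\ |\tau|+\mathrm{dist}(a,\mathcal C)\}$$

for the distance of a hyperplane from a comparison $x_i=\pm x_j$.

*Theorem 1:* For $d\ge2$ and $\sigma\le1$, every design satisfies

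$$\bar R(\rho)\ge1+c\Big(\sigma+\frac{\ln d}{\sqrt d}+\int\delta\,d\rho\Big). \tag{6}$$

Furthermore, uniformly in $\rho$ and $\sigma\le1$, as $d\to\infty$,

$$\bar R(\rho)\ge1+\Big(\frac1\pi-o(1)\Big)\frac{\ln d}{\sqrt d}. \tag{7}$$

*Proof:* See Appendix A.

The last term of (6) says that a design with $\bar R$ close to 1 has most of its hyperplanes close to comparisons. The term $\ln d/\sqrt d$ arises because comparisons are nearly blind to perturbations $\theta_i\mapsto\theta_i+f(\theta_i)$ with $f$ odd and slowly varying. Seeing these perturbations requires moving the hyperplanes off the largest sections of the cube.

## V. Estimation Based on Pairwise Comparisons

Theorem 1 points to the following family of designs.

[S1] With probability $\nu$, a sensor acts as an *anchor*. It is assigned a uniform index $i$ and a threshold $\tau$ uniform on $[-1,1]$, and sends $\mathbf 1\{x_i>\tau\}$.

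[S2] Otherwise, it is assigned a uniform pair $i<j$, a sign $s$, and a symmetric dither $T$, all independent. It sends $\mathbf 1\{x_i-sx_j>T\}$.

[S3] The fusion center maximizes the log-likelihood, which is concave as in [1, Prop. 2].

As is familiar for paired comparisons [14], the information matrix is a graph Laplacian, signed when $s=-1$ is allowed. Put $\xi:=\sqrt2U$, let $k$ be the density of $T+\xi$ with the summands independent, and define

$$L(\theta):=\mathrm E_s\sum_{i<j}k(\theta_i-s\theta_j)(e_i-se_j)(e_i-se_j)^T.$$

*Proposition 2:* Let $c_1:=\frac12\Pr\{|U|\le\sigma/2\}$, an absolute constant. If $\beta>0$ and $\nu=\sqrt2\beta/(c_1d)<1$, then for all $\theta\in Q$,

$$R(\theta,\rho)\le\frac{\mathrm{tr}(L+\beta I)^{-1}}{1-\nu}. \tag{8}$$

*Proof:* Anchors alone give $J\succeq(c_1/d)I$. A comparison has $a=(e_i-se_j)/\sqrt2$ and $\tau=T/\sqrt2$, so that $\mathrm E_T\,g(a^T\theta-\tau)=\sqrt2\,k(\theta_i-s\theta_j)$. Comparisons alone thus give $J=\sqrt2L/[d(d-1)]$. The mixture satisfies $J\succeq\sqrt2(1-\nu)d^{-2}(L+\beta I)$. □

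### A. An Achievable Bound on the Worst-Case CRLB

A heuristic explains why comparisons should work at every $\theta$. Suppose the coordinates of $\theta$ have empirical density $f$. For narrow $k$, node $i$ of the graph has degree about $d\,f(\theta_i)$. Crowded coordinates are then estimated well and isolated ones poorly. The sum of the inverse degrees is about $\int_{f>0}f/f\le1$, regardless of $f$. (A general bound on such sums is the maximum diversity theorem of [16].)

The inverse of a Laplacian is not its inverse diagonal, however, and $\theta$ may cluster on many scales. A dither that mixes all scales deals with both difficulties.

*Theorem 2:* For $d\ge2$ and $\sigma\le1$, there is a design of the form [S1]–[S3], with $s=1$, such that for every $\theta\in Q$,

$$R(\theta,\rho)\le\max_i\theta_i-\min_i\theta_i+C\Big(\sigma+\frac{\ln d}{\sqrt d}\Big). \tag{9}$$

*Proof:* See Appendix B.

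The leading term in (9) is the actual spread of the coordinates, which the design need not know. Since the spread is at most 1, Theorems 1 and 2 match.

*Corollary 1:* For $d\ge2$ and $\sigma\le1$,

$$1+c\Big(\sigma+\frac{\ln d}{\sqrt d}\Big)\le\inf_\rho\bar R\le\inf_\rho\max_{\theta\in Q}R\le1+C\Big(\sigma+\frac{\ln d}{\sqrt d}\Big).$$

Thus, as $d\to\infty$ and $\sigma\to0$ at any relative rate, the constant $0.55$ is replaced by $0.39$. By Proposition 1, comparisons then reach a given worst-case CRLB with 29% fewer sensors than coordinate thresholds, and at least 43% fewer than isotropic hyperplanes.

### B. Selecting the Dither

For the uniform weight of [1], the constant $1/\pi$ in (7) can be attained.

*Theorem 3:* Let $d$ exceed a sufficiently large absolute constant, and let $\sigma\le d^{-1/2}$. Take $s$ uniform on $\{\pm1\}$, $T$ Cauchy with scale $1/(2\sqrt d)$, and $\nu$ as in Proposition 2 with $\beta=\sqrt{d\ln d}$. Then

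$$\bar R(\rho)\le1+\frac{\ln d}{\pi\sqrt d}+C\sqrt{\frac{\ln d}{d}}. \tag{10}$$

Consequently, $\inf_\rho\bar R=1+(1/\pi+o(1))\ln d/\sqrt d$ as $d\to\infty$, uniformly in $\sigma\le d^{-1/2}$.

*Proof:* See Appendix C.

In the proof, half of the excess comes from dithered hyperplanes cutting smaller sections of the cube. The other half comes from the slowly varying perturbations of Section IV. The scale $1/(2\sqrt d)$ balances the two.

## VI. Concluding Remarks

For a Gaussian mean in a cube, with many coordinates and a large dynamic range, *the best fixed hyperplanes compare one noisy coordinate with another*. They gain $\sqrt2$ over separate treatment of the coordinates, and the constant comes from the largest hyperplane section of the cube.

The results concern the CRLB, and so describe the regime of large $N$. The constants $c$ and $C$ have not been optimized, so the bounds do not locate the smallest dimension at which comparisons pay off. For the worst-case CRLB we have found the order of the second term, but not its constant.

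Gaussianity entered the bounds only through (2) and the properties of $U/\sigma$ listed in Section II. They therefore also hold, with different constants $\mathcal I$, $c$ and $C$, when logistic noise is added after the projection.

## Appendix A: Proof of Theorem 1

In Appendices A and C, $\theta$ is uniform on $Q$, and we write

$$f_m(x):=\sqrt2\sin2\pi mx,\qquad v_m:=d^{-1/2}[f_m(\theta_1),\ldots,f_m(\theta_d)]^T,\qquad m\ge1.$$

For $\varepsilon\in(0,1)$ and an integer $m_0$, we use (5) with

$$A:=I+(1-\varepsilon)\,d\sum_{m>m_0}\frac{v_mv_m^T}{(\pi m)^2}.$$

Let $\langle\cdot\rangle$ denote the integral over $Q\cap\{a^T\theta=t\}$, and put $Z_m:=\sum_ia_if_m(\theta_i)$. Then

$$V_A(a,t):=\langle a^TAa\rangle=V(a,t)+(1-\varepsilon)\sum_{m>m_0}\frac{\langle Z_m^2\rangle}{(\pi m)^2}.$$

*Lemma 1:* There are $m_0$ and $c_\varepsilon>0$, depending only on $\varepsilon$, such that $V_A(a,t)\le\sqrt2\,[1-c_\varepsilon\delta(a,t)]$ for all $d$, $a$ and $t$.

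*Proof:* Since $f_m$ is odd, we may permute and reflect coordinates so that $a_1\ge a_2\ge\dots\ge0$. Write $\delta=\delta(a,t)$.

*1) A uniform bound.* Let $\mathcal S$ be an index set with $\|a_{\mathcal S}\|^2\le1/2$. Given $\theta_{\mathcal S}$, the density of $a^T\theta$ is at most $\sqrt2/\|a_{\mathcal S^c}\|\le2$, by (4). The part $Z_{\mathcal S}$ of $Z_m$ indexed by $\mathcal S$ therefore satisfies $\langle Z_{\mathcal S}^2\rangle\le2\|a_{\mathcal S}\|^2$. This applies to the even indices and to the odd indices larger than 1. Also, $\langle a_1^2f_m^2(\theta_1)\rangle\le2\sqrt2a_1^2$. Combining the three parts gives

$$\langle Z_m^2\rangle\le6\sqrt2<9. \tag{11}$$

*2) Small $\delta$.* Write $a_1=\bar a+\alpha$, $a_2=\bar a-\alpha$ and $a'=(a_3,\ldots,a_d)$. Then $\alpha,\|a'\|,|t|\le\delta$ and $\bar a=1/\sqrt2-O(\delta^2)$. Put

$$t':=t-\sum_{i\ge3}a_i\theta_i,\qquad h:=\max\{\alpha,|t'|\}.$$

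Clearly $\mathrm Eh^2=O(\delta^2)$. By symmetry, $\mathrm E|t'|$ is at least $|t|$ and at least $\mathrm E|t'-t|$. The latter is at least $\|a'\|/6$ by Hölder's inequality and the fourth moment. Hence $\mathrm Eh\ge c\delta$.

The density of $a_1\theta_1+a_2\theta_2$ is a trapezoid, which gives

$$V(a,t)=\frac{\mathrm E(\bar a-h)_+}{a_1a_2}\le\sqrt2-2\,\mathrm Eh+O(\delta^2). \tag{12}$$

Next, let $u:=\theta_1+\theta_2$. The sum $f_m(\theta_1)+f_m(\theta_2)$ equals $2\pi m\int_{-\theta_2}^{\theta_1}\sqrt2\cos(2\pi my)\,dy$. The interval of integration has length $|u|$, and contains 0 only if $|\theta_2|\le|u|$. Bessel's inequality, applied to the even part of its indicator, yields

$$\sum_{m\ge1}\frac{[f_m(\theta_1)+f_m(\theta_2)]^2}{(\pi m)^2}\le2|u|\,\big(1+\mathbf 1\{|\theta_2|\le|u|\}\big).$$

Parameterize the hyperplane by $\theta_2,\ldots,\theta_d$. Then $\langle\phi\rangle\le\mathrm E\phi/a_1$ for any $\phi\ge0$ depending on these variables. On the hyperplane, $u=(t'+2\alpha\theta_2)/a_1$, so $|u|\le3h$. By convexity, the average of $|t'+2\alpha\theta_2|$ over $\theta_2$ is at most $(|t'+\alpha|+|t'-\alpha|)/2=h$. It follows that

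$$\sum_{m\ge1}\frac{\langle a_1^2[f_m(\theta_1)+f_m(\theta_2)]^2\rangle}{(\pi m)^2}\le2\,\mathrm Eh+O(\delta^2).$$

The rest of $Z_m$ is $-2\alpha f_m(\theta_2)+\sum_{i\ge3}a_if_m(\theta_i)$. The integral of its square is at most $(4\alpha^2+\|a'\|^2)/a_1=O(\delta^2)$. By Minkowski's inequality,

$$\sum_{m\ge1}\frac{\langle Z_m^2\rangle}{(\pi m)^2}\le2\,\mathrm Eh+O(\delta^{3/2}).$$

Together with (12), this gives $V_A\le\sqrt2-2\varepsilon\,\mathrm Eh+O(\delta^{3/2})$. Thus there is $\delta_0=\delta_0(\varepsilon)<1$ such that, for any $m_0$,

$$V\le V_A\le\sqrt2-c\varepsilon\delta\qquad\text{whenever }\delta\le\delta_0. \tag{13}$$

*3) The case $\delta>\delta_0$.* If $\mathrm{dist}(a,\mathcal C)\ge\delta_0/2$, we apply (4). Otherwise $|t|\ge\delta_0/2$, and we apply (13) to $V(a,\delta_0/2)\ge V(a,t)$. In both cases $V(a,t)\le\sqrt2-c\varepsilon\delta_0$. By (11), we can choose $m_0$ so that $V_A-V$ is at most half of this deficit. □

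We now bound the two factors involving $A$ in (5). With probability at least $c$, the variable $U$ satisfies $|U|\ge\sigma$ and $\tau U\ge0$. On this event, $\delta(a,\tau+U)\ge[\delta(a,\tau)+\sigma]/2$. Lemma 1 therefore gives

$$\mathrm E\,\mathrm{tr}(AJ)=\int\mathrm E\,V_A(a,\tau+U)\,d\rho\le\sqrt2\Big[1-c\,c_\varepsilon\Big(\sigma+\int\delta\,d\rho\Big)\Big]. \tag{14}$$

For large $d$, let $m_1:=\lfloor\sqrt d/\ln d\rfloor$. Let $M$ have columns $v_m$, and let $\Lambda$ be diagonal with entries $\sqrt d/(\pi m)$, for $m_0<m\le m_1$. The entries of $M^TM-I$ have mean zero and variance at most $2/d$. Hence $M^TM\succeq(1-\varepsilon)I$ with probability at least $1-2/(\varepsilon\ln d)^2$.

Now $A-I\succeq(1-\varepsilon)M\Lambda^2M^T$. On the event just described, the nonzero eigenvalues of the right side are those of $(1-\varepsilon)\Lambda M^TM\Lambda\succeq(1-\varepsilon)^2\Lambda^2$. Thus $\mathrm{tr}A^{1/2}\ge d-m_1+(1-\varepsilon)\mathrm{tr}\Lambda$ there. Since $\mathrm{tr}A^{1/2}\ge d$ always,

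$$\frac1d\,\mathrm E\,\mathrm{tr}A^{1/2}\ge1+(1-\varepsilon-o(1))\frac{\ln d}{2\pi\sqrt d}. \tag{15}$$

Substituting (14) and (15) into (5), and letting $\varepsilon\to0$ after $d\to\infty$, proves (7). Taking $\varepsilon=1/2$ proves (6) for large $d$. The finitely many remaining $d$ are covered by (14) and the strict inequality $\mathrm E\,\mathrm{tr}A^{1/2}>d$. □

## Appendix B: Proof of Theorem 2

Set $H:=\lceil\frac12\log_2d\rceil$, and for $l\ge0$ set $\ell_l:=2^{l-H}$ and $\mu_l:=2^{-l-1}$. Let $T$ be the sum of an independent copy of $\xi$ and a variable with density

$$k_0(u):=\sum_{l\ge0}\frac{\mu_l}{\ell_l}\Big(1-\frac{|u|}{\ell_l}\Big)_+.$$

Put $\omega_0:=\Pr\{|\xi|\le\sigma\}^2$, an absolute constant, and $\beta:=4H/(\omega_0\ell_0)$. Fix $\theta\in Q$, with extreme coordinates $\theta_{\min}$ and $\theta_{\max}$. We will show that

$$\mathrm{tr}(L+\beta I)^{-1}\le\theta_{\max}-\theta_{\min}+C(\sigma+H\ell_0). \tag{16}$$

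Both $H\ell_0$ and $\beta/d$ are $O(\ln d/\sqrt d)$, so (8) and (16) give (9) for large $d$. For bounded $d$, anchors alone give $R\le\sqrt2/c_1$, which suffices.

*1) Removing the noise.* We have $k(\theta_i-\theta_j)=\mathrm E\,k_0(Y_i-Y_j)$, where $Y_i:=\theta_i+\xi_i$ and the $\xi_i$ are independent copies of $\xi$. Let $y_i$ be the distance from $\theta_i$ to $\{\theta_{\min},\theta_{\max}\}$. Condition each $\xi_i$ on the event $|\xi_i|\le\sigma+y_i/2$, and write $\mathrm E'$ for the resulting expectation. The $Y_i$ remain independent, and now lie in $\mathcal Y:=[\theta_{\min}-\sigma,\theta_{\max}+\sigma]$.

For $y\in\mathcal Y$, let $z(y)$ be the distance to the nearer endpoint of $\mathcal Y$, and define

$$\omega(y):=\Pr\big\{|\xi|\le\max(\sigma,z(y)/3)\big\}^2\in[\omega_0,1].$$

Since $z(Y_i)\le3(\sigma+y_i/2)$, the $i$th conditioning event has probability at least $\omega(Y_i)^{1/2}$. Consequently,

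$$k(\theta_i-\theta_j)\ge\mathrm E'\Big[\sqrt{\omega(Y_i)\omega(Y_j)}\;k_0(Y_i-Y_j)\Big]. \tag{17}$$

Note that $1/\omega$ is bounded and monotone on each half of $\mathcal Y$. Also $\int_{\mathcal Y}1/\omega\le\theta_{\max}-\theta_{\min}+C\sigma$, because $\mathrm E|\xi|\le C\sigma$.

*2) Passing to a tree.* Take the nested dyadic partitions of the line into cells of lengths $\ell_0,\ldots,\ell_H=1$, with a common shift uniform on $[0,1)$. Two points at distance $|u|$ share a cell of level $l$ with probability $(1-|u|/\ell_l)_+$. This is the random binning representation of the triangular kernel [15].

Keep only the cells that meet $\mathcal Y$, and call those of level 0 leaves. For a cell $v$ of level $l$, put

$$\omega_v:=\inf_{v\cap\mathcal Y}\omega,\qquad c_v:=\mu_l\omega_v/\ell_l.$$

Let $L_v$ be the Laplacian of the complete graph on $\{i:Y_i\in v\}$, and let $n_v$ be the size of this set. By (17), $L\succeq\mathrm E'\sum_vc_vL_v$, where $\mathrm E'$ now includes the shift. The trace of the inverse is convex and decreasing on positive definite matrices. It therefore suffices to prove (16) with $\sum_vc_vL_v$ in place of $L$, for each realization.

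The matrix $\beta I+\sum_vc_vL_v$ can be diagonalized explicitly. With $\lambda_v:=\beta+\sum_{u\supseteq v}c_un_u$, its eigenvectors are the following.

- The zero-sum vectors supported in a leaf $v$ have eigenvalue $\lambda_v$.
- A cell $v$ with two occupied children gives one zero-sum vector, supported in $v$ and constant on each child, with eigenvalue $\lambda_v$.
- The indicator of each occupied top cell has eigenvalue $\beta$. There are at most four such cells.

At each level, at most two cells are not contained in $\mathcal Y$. The trace of the inverse is thus at most

$$\sum_{\text{leaves }v}\frac{n_v}{\lambda_v}+\sum_{\text{nonleaves }v\subset\mathcal Y}\frac1{\lambda_v}+\frac{2H+4}{\beta}. \tag{18}$$

*3) The leaves.* Add a fictitious mass $\beta\ell_0$ to every leaf, and let $\tilde n_v$ be the resulting total mass of a cell $v$. At level $l$ we have $\tilde n_v\le n_v+\beta\ell_l$. Therefore

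$$\tilde\lambda_v:=\sum_{u\supseteq v}c_u\tilde n_u\le\lambda_v.$$

With $\Sigma:=\sum_{\text{leaves}}1/\tilde\lambda_v$, the first sum in (18) is at most $\sum_{\text{leaves}}\tilde n_v/\tilde\lambda_v-\beta\ell_0\Sigma$.

Let $\bar\mu:=\sum_{l\le H}\mu_l=1-\ell_0/2$, and let $u_l$ be the cell of level $l$ containing the leaf $v$. The Cauchy–Schwarz inequality gives

$$\frac{\bar\mu^2}{\tilde\lambda_v}\le\sum_{l\le H}\frac{\mu_l\ell_l}{\omega_{u_l}\tilde n_{u_l}}.$$

On multiplying by $\tilde n_v$ and summing over the leaves, the masses cancel:

$$\sum_{\text{leaves}}\frac{\tilde n_v}{\tilde\lambda_v}\le\bar\mu^{-2}\sum_{l\le H}\mu_l\sum_{u\text{ of level }l}\frac{\ell_l}{\omega_u}\le\theta_{\max}-\theta_{\min}+C(\sigma+H\ell_0).$$

In the last step, the inner sum is an upper Riemann sum that exceeds $\int_{\mathcal Y}1/\omega$ by at most $C\ell_l$, and $\mu_l\ell_l=\ell_0/2$.

*4) The other cells.* Let $v\subset\mathcal Y$ have level $l\ge1$. At any lower level, the mass per unit length of the subcells of $v$ averages to $\tilde n_v/\ell_l$. The average of $\tilde\lambda$ over the $2^l$ leaves of $v$ is therefore at most $\tilde\lambda_v+\tilde n_v/\ell_l$. Since $\tilde\lambda_v\ge\mu_l\omega_0\tilde n_v/\ell_l$, this is at most $2^{l+2}\tilde\lambda_v/\omega_0$. By Jensen's inequality,

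$$\frac1{\lambda_v}\le\frac1{\tilde\lambda_v}\le\frac4{\omega_0}\sum_{\text{leaves }v'\subset v}\frac1{\tilde\lambda_{v'}}.$$

The second sum in (18) is thus at most $4H\Sigma/\omega_0=\beta\ell_0\Sigma$, which cancels the negative term in step 3. The last term of (18) is $O(\ell_0)$, and (16) follows. □

## Appendix C: Proof of Theorem 3

Put $\ell:=1/(2\sqrt d)$, $q:=e^{-2\pi\ell}$ and $G:=(L+\beta I)^{-1}$. Since $\nu=O(\sqrt{\ln d/d})$, by (8) it suffices to bound $\mathrm E\,\mathrm{tr}G$ by the right side of (10). We do so by constructing an approximate inverse.

*1) Preliminaries.* We have $\mathrm E\xi^2\le C\ell^2$ and $\ell^2+u^2\le2(1+\xi^2/\ell^2)[\ell^2+(u-\xi)^2]$. Hence

$$k(u)\le\frac{C\ell}{\ell^2+u^2}. \tag{19}$$

The coefficients $q_m:=\int k(u)\cos(2\pi mu)\,du$ satisfy $|q_m|\le q^m$. For $|x|\le1/2$, let $\zeta(x):=\int_{|y|>1/2}k(x-y)\,dy$. Then $\zeta\le2/3$ for large $d$, and $\zeta(x)\le C\ell/(\ell+1/2-|x|)$. Therefore $\mathrm E\zeta^2(\theta_1)\le C\ell$. Moreover,

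$$\mathrm E\zeta(\theta_1)=\mathrm E\min\{1,|T+\xi|\}\le\frac{2\ell}\pi\ln\frac1\ell+C\ell\le\frac{\ln d}{2\pi\sqrt d}+C\ell. \tag{20}$$

Write $L+\beta I=D-K$, where $D$ is diagonal, $K$ has zero diagonal, and

$$D_i=\beta+\tfrac12\sum_{j\ne i}[k(\theta_i-\theta_j)+k(\theta_i+\theta_j)],\qquad K_{ij}=\tfrac12[k(\theta_i-\theta_j)-k(\theta_i+\theta_j)].$$

Given $\theta_i$, the sum in $D_i$ has independent terms in $[0,C/\ell]$. The conditional mean of $D_i$ is $\bar D_i=\beta+(d-1)(1-\zeta(\theta_i))$, and its conditional variance is at most $Cd/\ell$. In particular, $\mathrm E(D_i-d)^2\le Cd^{3/2}$.

By Poisson summation,

$$\sum_mq_mf_m(x)f_m(y)=\tfrac12\sum_{l\in\mathbb Z}[k(x-y+l)-k(x+y+l)]. \tag{21}$$

The same identity holds with $q^m$ on the left and the Cauchy density on the right.

Let $\Omega$ be the event that all $D_i\ge d/4$ and $\|\sum_mq^mv_mv_m^T\|\le2$. Bound this norm by the largest absolute row sum, using the Cauchy form of (21). Bernstein's inequality then gives $\Pr(\Omega^c)\le Cde^{-c\sqrt d}$. Since $\mathrm{tr}G\le d/\beta$ always, $\Omega^c$ contributes negligibly. We write $\mathrm E_\Omega$ for the expectation restricted to $\Omega$. On $\Omega$, for any vectors $x_m$,

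$$\Big\|\sum_mx_mv_m^T\Big\|_F^2\le2\sum_mq^{-m}\|x_m\|^2. \tag{22}$$

*2) The approximate inverse.* Define

$$\psi_m:=\frac{q_m}{1-q_m},\qquad\Psi:=\frac1d\sum_m\psi_mv_mv_m^T,\qquad\Phi:=D^{-1}+\Psi,$$

and let $X:=I-(L+\beta I)\Phi$. The identity $G=\Phi+\Phi X+X^TGX$ and the bound $G\preceq I/\beta$ give

$$\mathrm{tr}G\le\mathrm{tr}\Phi+\|\Phi\|_F\|X\|_F+\|X\|_F^2/\beta. \tag{23}$$

To evaluate $\mathrm{tr}D^{-1}$, expand

$$\frac1{D_i}=\frac1{\bar D_i}-\frac{D_i-\bar D_i}{\bar D_i^2}+\frac{(D_i-\bar D_i)^2}{\bar D_i^2D_i}.$$

The first term is at most $(1+\zeta+3\zeta^2)/d$, with $\zeta=\zeta(\theta_i)$. The second has mean zero, up to a negligible contribution from $\Omega^c$. The third has restricted expectation at most $C/(\ell d^2)$. By (20),

$$\mathrm E_\Omega\,\mathrm{tr}D^{-1}\le1+\frac{\ln d}{2\pi\sqrt d}+\frac C{\sqrt d}. \tag{24}$$

Since $\mathrm E\|v_m\|^2=1$ and $|\psi_m|\le1/(e^{2\pi\ell m}-1)$, we also have

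$$\mathrm E_\Omega\,\mathrm{tr}\Psi\le\frac{\ln(1/\ell)+C}{2\pi\ell d}\le\frac{\ln d}{2\pi\sqrt d}+\frac C{\sqrt d}. \tag{25}$$

Finally, $q^{-m}\psi_m^2\le1/(4\sinh^2\pi\ell m)$. Thus (22) gives $\mathrm E_\Omega\|\Psi\|_F^2\le C/d$, and hence $\mathrm E_\Omega\|\Phi\|_F^2\le C/d$.

*3) The residual.* We claim that $\mathrm E_\Omega\|X\|_F^2\le C\ln d$. With $r_m:=Lv_m-d(1-q_m)v_m$,

$$X=\Big(KD^{-1}-\frac Kd\Big)+\Big(\frac Kd-\sum_mq_mv_mv_m^T\Big)-\beta\Psi-\frac1d\sum_m\psi_mr_mv_m^T.$$

We bound the restricted expectation of the squared Frobenius norm of each term.

For the first term, $\sum_iK_{ij}^2\le CD_j/\ell$. Its contribution is at most $C\sum_j\mathrm E(D_j-d)^2/(\ell d^3)\le C$.

In the second term, the diagonal entries are $O(1/(\ell d))$ and contribute $O(1)$. By (19) and (21), an off-diagonal entry is at most a sum of two terms $C\ell/[d(\ell+1-|u|)^2]$, with $u=\theta_i\pm\theta_j$. Since $u$ has density $1-|u|$, these entries contribute at most

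$$C\int_0^1\frac{\ell^2z}{(\ell+z)^4}\,dz\le C.$$

The third term contributes at most $C\beta^2/d=C\ln d$.

For the fourth term, condition on $\theta_i=x$. Then $\sqrt d\,(Lv_m)_i$ is a sum of $d-1$ independent variables

$$\tfrac12\sum_{s=\pm1}k(x-s\theta_j)\,[f_m(x)-f_m(s\theta_j)].$$

Each has second moment at most $Cm^2\int u^2k^2(u)\,du\le C\ell m^2$. Each has mean $(1-q_m)f_m(x)-\gamma_m(x)$, where

$$\gamma_m(x):=\int_{|y|>1/2}k(x-y)\,[f_m(x)-f_m(y)]\,dy.$$

By (19), $|\gamma_m(x)|\le C\ell m\,\chi\big(m(1/2-|x|)\big)$, with $\chi(t):=\int_t^\infty\min(1,u)\,u^{-2}du$. Because $\chi\in L^2(0,\infty)$, we get $\mathrm E\gamma_m^2(\theta_i)\le C\ell^2m$. It follows that

$$\mathrm E\|r_m\|^2\le C(d\ell m^2+d^2\ell^2m+1)\le C(\sqrt d\,m^2+dm).$$

By (22), the fourth term contributes at most

$$\frac C{d^2}\sum_m\frac{\sqrt d\,m^2+dm}{\sinh^2\pi\ell m}\le\frac C{d^2}\Big(\frac{\sqrt d}{\ell^3}+\frac{d\ln(1/\ell)}{\ell^2}\Big)\le C\ln d.$$

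This proves the claim.

The last two terms of (23) therefore have restricted expectation $O(\sqrt{\ln d/d})$. Adding (24) and (25) gives (10), and the final assertion follows from (7). □
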